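# Exact Minimax Error for the Mean of a Heavy-Tailed Time Series under Lower-Order Geometric Moment Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $n$ observations of a $p$-dimensional stationary time series. Each coordinate has $q$th absolute central moment at most $\sigma^q$, where $1<q\le 2$, and satisfies geometric moment contraction at rate $\rho$ for a lower order $r<q$. For fixed class parameters and a fixed confidence level of at least $3/4$, as $p\to\infty$ with $\log p=o(n)$, we show that the minimax error for the mean in the maximum norm is asymptotic to
$$\sqrt q\,(2-q)^{1/q-1/2}\,\sigma\left\{\Big(\frac1r-\frac1q\Big)\frac{\log(n/\log p)}{\log(1/\rho)}\cdot\frac{\log p}{n}\right\}^{1-1/q}.$$
The lower bound already holds for clipped first-order autoregressions. The upper bound is attained by a Catoni-type estimator tuned with the class parameters. We also show that a coordinatewise estimator that ignores the time order, and attains the independent-data rate at every scale, loses a power of $n/\log p$ on this class when $p\ge n$. Under $2q$ moments and lower-order contraction, we determine the minimax order for covariance matrices and, in a range of sparsity levels, for sparse covariance matrices and sparse precision matrices of bounded $\ell_1$-norm.

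*Key words and phrases:* Adaptation, covariance and precision matrix, effective sample size, geometric moment contraction, heavy-tailed data, high-dimensional time series, minimax lower bound.

## 1. Introduction

High-dimensional data recorded over time are often both dependent and heavy tailed. Suppose that we wish to estimate the mean $\mu$ of stationary observations $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ whose coordinates have $q$ moments, with $1<q\le2$. For independent data, the optimal error in the maximum norm has order $(\log p/n)^{1-1/q}$; see Catoni (2012), Bubeck, Cesa-Bianchi and Lugosi (2013) and Devroye et al. (2016).

Zhang (2021) studied causal processes
$$\mathbf x_i=(\mathbf x_{i1},\dots,\mathbf x_{ip})^\top=\mathbf h(\varepsilon_i,\varepsilon_{i-1},\dots),\tag{1.1}$$
where the $\varepsilon_i$ are independent and identically distributed (i.i.d.). Let $\mathbf x_{ij,\{0\}}$ be the value obtained when $\varepsilon_0$ is replaced by an independent copy. The functional dependence measure of Wu (2005) is $\delta_{i,r,j}=\|\mathbf x_{ij}-\mathbf x_{ij,\{0\}}\|_r$. Geometric moment contraction of order $r$, or GMC($r$), is the condition
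$$\max_{j\le p}\sum_{i\ge m}\delta_{i,r,j}\le\Theta\rho^m\quad\text{for all }m\ge0.\tag{1.2}$$
Under contraction of the top order $r=q$, Zhang proved that Huber's estimator has error $O_{\mathbb P}[\{(\log n)^2\log p/n\}^{1-1/q}]$, with parallel results for covariance and precision matrices.

Standard criteria for iterated random functions give contraction for some order that may be small (Wu and Shao (2004)). The discussion after Assumption 3 in Zhang (2021) states that this suffices, because a finite $q$th moment would upgrade GMC($r$) to GMC($q$). Interpolation does give contraction at every order below $q$, with a different rate (Wu and Min (2005)). At the order $q$ itself the implication fails, as Example 1 shows. Zhang's theorems are not affected as stated, but they do not cover the larger class.

We determine what can be achieved on that class. The factor $(\log n)^2$ can be reduced to $\log(n/\log p)$, and no estimator can reduce it further. For the mean we also find the exact constant. The cause of the logarithm is simple. A bound on a low moment allows rare shocks that are much larger than any value the observed process takes. Such a shock can hold the process at an extreme level for a logarithmic time, even though its effect decays geometrically.

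The closest earlier lower bound is that of Wang and Tsay (2023). For autocovariance matrices under geometric strong mixing and $2+2\epsilon$ moments, it contains a factor $(\log n)^{\epsilon/(1+\epsilon)}$. It concerns a different class and does not identify a constant. It is also known that geometric mixing and a finite variance do not imply the central limit theorem (Doukhan, Massart and Rio (1994), Häggström (2005)). No logarithm is lost for linear processes with geometrically decaying coefficients (Liu and Zhang (2021)), or for Markov chains with a spectral gap (Fan, Guo and Jiang (2019)). Recent upper bounds under dependence include Xu et al. (2026) and Lovas and Tukora (2026). Our score functions, and the upper constants they give for independent data, are due to Catoni (2012) for $q=2$ and Bhatt et al. (2022) for $q<2$.

Section 2 gives an exponential inequality with a sharp effective sample size. Section 3 contains the minimax theorem for the mean and the results on adaptation. Section 4 treats covariance and precision matrices. The proofs are in the Supplementary Material, which follows the main text.

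We write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$ for every $r>0$. The largest absolute entry of a vector or matrix is $|\cdot|_\infty$, and $\|\cdot\|_{\ell_1}$ is the largest absolute column sum. The Huber function is $\varphi_\kappa(x)=(x\wedge\kappa)\vee(-\kappa)$. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that the ratio is bounded away from zero and infinity. Positive constants $c,C$ depend only on fixed parameters and may change from line to line.

## 2. An Exponential Inequality under Dependence

For i.i.d. variables $Y_i$, Chernoff's bound says that the sample mean exceeds $\log\mathbb Ee^{Y_0}+t/n$ with probability at most $e^{-t}$. If $Y_i$ is a function of $m$ consecutive innovations, the same holds with $mt/n$ in place of $t/n$ (Hoeffding (1963)). We need a version for infinite memory that preserves the coefficient of $m$, even when $t$ is nearly as large as $n$.

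For a real process $Y_i=g(\varepsilon_i,\varepsilon_{i-1},\dots)$, put $Y_i^{(k)}=\mathbb E(Y_i\mid\varepsilon_i,\dots,\varepsilon_{i-k+1})$.

**Theorem 1.** *Let $B,b,t>0$, and let $m,n\ge1$ be integers. Suppose that $|Y_i|\le B$ and*
$$\mathbb E\big(Y_0-Y_0^{(k)}\big)^2\le B^2\,\frac tn\,e^{-bk}\quad\text{for all }k\ge m.\tag{2.1}$$
*Then there is a constant $C_b$, depending only on $b$, such that*
$$\mathbb P\left(\frac1n\sum_{i=1}^nY_i>\log\mathbb Ee^{Y_0}+(m+C_bB)\frac tn\right)\le3e^{-t}.\tag{2.2}$$

**Remark 1** (Sharpness). In our main application $B$ and $b$ are fixed and $m\to\infty$, so the process behaves like $n/m$ independent observations. The coefficient of $m$ cannot be lowered. Otherwise the proof of Theorem 3 would contradict Theorem 2. The inequalities of Merlevède, Peligrad and Rio (2009) and Zhang (2021) have a factor $(\log n)^2$ in their linear term, which is too large for our purpose.

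## 3. Robust Estimation of Mean Vectors

We first show that contraction does not extend to the highest available moment.

**Example 1.** Let $\varepsilon_i\ge1$ satisfy $\mathbb E\varepsilon_0^2\log\varepsilon_0<\infty$ and $\mathbb E\varepsilon_0^2(\log\varepsilon_0)^2=\infty$. Define
$$X_i=\sum_{k\ge0}g_k(\varepsilon_{i-k}),\qquad g_k(x)=x\mathbf 1\{x\ge e^k\}.$$
The mean is finite, and $\operatorname{Var}X_0\le\mathbb E\varepsilon_0^2(1+\log\varepsilon_0)<\infty$. Since $\delta_{k,1}\le2e^{-k}\mathbb E\varepsilon_0^2$, GMC(1) holds. The $g_k$ are nondecreasing, so their covariances are nonnegative. Hence
$$\sum_{i\in\mathbb Z}\operatorname{Cov}(X_0,X_i)=\operatorname{Var}\Big\{\sum_kg_k(\varepsilon_0)\Big\}=\infty.$$
GMC(2) implies summable autocovariances (Zhang (2021), equation (2.8)). Thus no causal representation of this process satisfies GMC(2).

### 3.1. The minimax error

**Assumption 1.** As $n\to\infty$, the dimension $p=p_n\ge1$ and the level $\alpha=\alpha_n\in(0,1/4]$ satisfy $\ell\to0$, where
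$$t=\log(p/\alpha),\qquad\ell=t/n.$$

**Assumption 2.** The numbers $1<q\le2$, $0<r<q$, $0<\rho<1$ and $\sigma,\Theta>0$ are fixed. The class $\mathcal P$ consists of all processes (1.1) that satisfy (1.2) and $\max_j\|\mathbf x_{0j}-\mu_j\|_q\le\sigma$.

The minimax radius is
$$R_n=\inf\Big\{d:\ \sup_{\mathcal P}\mathbb P(|\hat\mu-\mu|_\infty>d)\le\alpha\ \text{ for some estimator }\hat\mu\Big\}.$$
Define
$$\gamma=1-\frac1q,\qquad L=\Big(\frac1r-\frac1q\Big)\frac{\log(1/\ell)}{\log(1/\rho)},\qquad K_q=\sqrt q\,(2-q)^{1/q-1/2},\tag{3.1}$$
with $K_2=\sqrt2$.

**Theorem 2.** *Under Assumptions 1 and 2, $R_n\ge c\sigma(L\ell)^\gamma$ for all large $n$. If also $t\to\infty$, then*
$$R_n\ge(1-o(1))K_q\,\sigma(L\ell)^\gamma.$$
*Both bounds hold on the subclass of $\mathcal P$ whose coordinates are independent and have the form $\varphi_H(Z_i)$, where $Z_i=\rho Z_{i-1}+\zeta_i$ with i.i.d. $\zeta_i$. The level $H$ and the law of $\zeta_i$ may depend on $n$.*

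For the upper bound, call $\psi$ a *score with constant $a$* if it is odd, nondecreasing, bounded and Lipschitz, and
$$e^{\psi(x)}\le1+x+a|x|^q\quad\text{for all }x\in\mathbb R.\tag{3.2}$$
The Huber function $\varphi_1$ is a score with $a=1$. The choice of Catoni (2012) and Bhatt et al. (2022) is
$$a_q=(q-1)^{q-1}(2-q)^{1-q/2}q^{-q/2},\qquad\psi_q(x)=-\operatorname{sign}(x)\log\min_{0\le y\le|x|}(1-y+a_qy^q),$$
with $a_2=1/2$. Both choices are verified in Section S3. Let $\hat\mu_j^\psi$ be the midpoint of the set of solutions $\theta$ of
$$\sum_{i=1}^n\psi\Big(\frac{\mathbf x_{ij}-\theta}{\kappa}\Big)=0,\qquad\kappa=\sigma\Big\{\frac{(q-1)a}{L\ell}\Big\}^{1/q}.\tag{3.3}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\psi$ be a fixed score with constant $a$. For all large $n$, uniformly over $\mathcal P$,*
$$\mathbb P\big\{|\hat\mu^\psi-\mu|_\infty>C\sigma(L\ell)^\gamma\big\}\le\alpha.$$
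*If $t\to\infty$, one may take $C=q(q-1)^{-\gamma}a^{1/q}+o(1)$. For $\psi=\psi_q$, this is $K_q+o(1)$.*

**Corollary 1.** *Under Assumptions 1 and 2, $R_n\asymp\sigma(L\ell)^\gamma$, and Huber's estimator with the parameter in (3.3) attains this order. If $t\to\infty$, then*
$$R_n\sim K_q\,\sigma(L\ell)^\gamma.$$

**Remark 2.** Take $q=2$, $r=1$ and $\alpha$ fixed. If $p\to\infty$ and $\log p=o(n)$, then
$$R_n\sim\sigma\sqrt{\frac{\log(n/\log p)\,\log p}{n\log(1/\rho)}}.$$
The constant $\Theta$ does not enter the leading term. For $p=1$, the order is $\sqrt{\log n/n}$, so uniform root-$n$ estimation is impossible even for a scalar series.

**Remark 3** (Location of the transition). The logarithm is specific to $r<q\le2$. If $r=q\le2$, take $\kappa=\sigma\ell^{-1/q}$. Then (S.5) below gives (2.1) with bounded $m$, and the proof of Theorem 3 gives the order $\ell^\gamma$. If $q>2$, interpolation gives GMC(2), and the same argument gives $\sqrt\ell$.

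### 3.2. Adaptation

The tuning in (3.3) uses the scale and the dependence parameters. For independent data the scale need not be known. For example, when $q=2$, the mean trimmed by a multiple of $t$ observations at each end has the optimal order at every scale (Oliveira, Orenstein and Rico (2025)). One might hope that such an estimator loses only the unavoidable logarithm on $\mathcal P$. The next theorem shows that the loss is much larger.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $t\to\infty$, and let $1\le A=o(L)$. Suppose that $T_n:\mathbb R^n\to\mathbb R$ is symmetric in its arguments, and that every i.i.d. sample with a finite $q$th moment satisfies*
$$\mathbb P\big\{|T_n-\mathbb EX_1|>\|X_1-\mathbb EX_1\|_q\,(A\ell)^\gamma\big\}\le1/4.\tag{3.4}$$
*Put $\hat\mu_j=T_n(\mathbf x_{1j},\dots,\mathbf x_{nj})$. For all large $n$, there is a process in $\mathcal P$ for which*
$$|\hat\mu-\mu|_\infty\ge c\sigma(A\ell)^\gamma\exp\{c\min(t,L/A)\}\tag{3.5}$$
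*with probability at least $1-\exp(-\alpha e^{t/3})>\alpha$.*

**Remark 4.** Let $p\ge n$. If $A$ is bounded, the right side of (3.5) is at least $c\sigma\ell^{\gamma-c'}$ for some $c'>0$, so the exponent of the rate deteriorates. For every $A=o(L)$, the ratio of that right side to $R_n$ tends to infinity. Thus a symmetric rule that is rate optimal on $\mathcal P$ can satisfy (3.4) only with $A$ of order at least $L$. It pays the logarithm even on independent data.

Using the time order removes this conflict. We consider the median of block means, which Lerasle and Oliveira (2011) studied for mixing data.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Form $N=\lceil C_0t\rceil$ consecutive blocks of length $\lfloor n/N\rfloor$, and let $\hat\mu$ be the coordinatewise median of the block means. Under Assumptions 1 and 2, for all large $n$ and uniformly over $\mathcal P$, we have $|\hat\mu-\mu|_\infty\le C\sigma(L\ell)^\gamma$ with probability at least $1-\alpha$. For i.i.d. data, the bound improves to $C\max_j\|\mathbf x_{0j}-\mu_j\|_q\,\ell^\gamma$.*

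## 4. Robust Estimation of Covariance and Precision Matrices

Let $\Sigma=(\sigma_{jk})$ be the covariance matrix of $\mathbf x_0$, and let $\Omega=(\omega_{jk})=\Sigma^{-1}$ when the inverse exists.

**Assumption 3.** The numbers $1<q\le2$, $0<r<2q$, $0<\rho<1$, $\omega\ge2$ and $\Theta\ge5$ are fixed. The class $\mathcal Q$ consists of all processes (1.1) that satisfy (1.2) and $\max_j\|\mathbf x_{0j}\|_{2q}\le\omega$.

Fix $0\le\nu<1$ and $M\ge2$. We consider the subclasses of $\mathcal Q$ defined by
$$\mathcal U:\ \max_j\sum_k|\sigma_{jk}|^\nu\le s_0,\qquad\qquad\mathcal V:\ \|\Omega\|_{\ell_1}\le M,\quad\max_j\sum_k|\omega_{jk}|^\nu\le s_0.$$
For $\nu=0$, the sums count nonzero entries. Minimax radii at level $\alpha$ are defined as in Section 3. Put
$$\Delta=\{\ell\log(1/\ell)\}^{1-1/q}.$$

**Theorem 5.** *Let Assumptions 1 and 3 hold.*

*(i) The minimax radius for $\Sigma$ over $\mathcal Q$ in the norm $|\cdot|_\infty$ has order $\Delta$.*

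*(ii) Suppose that $s_0\ge4$, $s_0\Delta^{-\nu}\le\sqrt p$ and $s_0\Delta^{1-\nu}\le1$. In the spectral norm, the minimax radii for $\Sigma$ over $\mathcal U$ and for $\Omega$ over $\mathcal V$ both have order $s_0\Delta^{1-\nu}$.*

**Remark 5.** The upper bounds use the Huber-type covariance estimator of Zhang (2021) with new robustification parameters. It is followed by thresholding (Bickel and Levina (2008)), or by CLIME (Cai, Liu and Luo (2011)) and thresholding. We do not determine the exact constants for these matrix problems.

## Supplementary Material

### S1. Proof of Theorem 1

We use finite-memory approximations as in Liu, Xiao and Wu (2013), and control their large increments by a covering argument.

*Step 1: the main term.* The variables $Y_i^{(m)}$ are independent within each residue class modulo $m$. By Hölder's inequality over these classes and the conditional Jensen inequality,
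$$\mathbb E\exp\Big(\frac1m\sum_{i=1}^nY_i^{(m)}\Big)\le\big(\mathbb Ee^{Y_0^{(m)}}\big)^{n/m}\le\big(\mathbb Ee^{Y_0}\big)^{n/m}.$$
Hence $\sum_iY_i^{(m)}\le n\log\mathbb Ee^{Y_0}+mt$ with probability at least $1-e^{-t}$.

*Step 2: splitting the remainder.* For $k\ge m$, put
$$D_{ik}=\frac{Y_i^{(k+1)}-Y_i^{(k)}}B,\qquad u_k=\frac1{k(k+1)^2},\qquad G_{ik}=D_{ik}\mathbf 1\{|D_{ik}|\le u_k\}.$$
The variable $D_{ik}$ has mean zero and depends only on the innovations in the window $[i-k,i]$. By orthogonality and (2.1), $\mathbb ED_{ik}^2\le(t/n)e^{-bk}$.

Call $i\in\{1,\dots,n\}$ bad if $|D_{ik}|>u_k$ for some $k\ge m$, and let $N$ be the number of bad indices. By martingale convergence, $(Y_i-Y_i^{(m)})/B=\sum_{k\ge m}D_{ik}$ almost surely. This quantity is at most 2 in absolute value, and $\sum_k|G_{ik}|\le1$. Therefore
$$\frac1B\sum_{i=1}^n\big(Y_i-Y_i^{(m)}\big)\le\sum_{i,k}G_{ik}+3N.\tag{S.1}$$

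*Step 3: small increments.* For every real $z$, we have $\exp(z\mathbf 1\{|z|\le1\})\le1+z+z^2$. Thus $\mathbb Ee^{G_{0k}/u_k}\le1+\mathbb ED_{0k}^2/u_k^2$. Apply Hölder's inequality over $k$ and the residue classes modulo $k+1$, giving each class the weight $u_k$. The total weight is $\sum_{k\ge m}(k+1)u_k\le1$. We obtain
$$\mathbb E\exp\Big(\sum_{i,k}G_{ik}\Big)\le\prod_{k\ge m}\big(\mathbb Ee^{G_{0k}/u_k}\big)^{nu_k}\le\exp\Big(t\sum_{k\ge1}\frac{e^{-bk}}{u_k}\Big).$$

*Step 4: bad indices.* Take the largest bad index $i$ and a $k$ with $|D_{ik}|>u_k$, and select the window $[i-k,i]$. Repeat with the largest bad index below $i-k$. The selected windows are disjoint and cover all bad indices. Consequently,
$$e^{bN/2}\le\sum_{\mathcal F}\prod_{(i,k)\in\mathcal F}e^{b(k+1)/2}\mathbf 1\{|D_{ik}|>u_k\},$$
where $\mathcal F$ runs over all families with disjoint windows, including the empty family. The indicators in each product are independent. Chebyshev's inequality gives
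$$\mathbb Ee^{bN/2}\le\prod_{i,k}\Big\{1+e^{b(k+1)/2}\,\mathbb P(|D_{ik}|>u_k)\Big\}\le\exp\Big(t\sum_{k\ge1}\frac{e^{-b(k-1)/2}}{u_k^2}\Big).$$

The series in Steps 3 and 4 converge and depend only on $b$. By two applications of Markov's inequality, the right side of (S.1) is at most $C_bt$ with probability at least $1-2e^{-t}$. Together with Step 1, this proves (2.2). ∎

### S2. Proof of Theorem 2

The *overlap* of two laws is $\int\min(dQ_+,dQ_-)$. It cannot decrease under a measurable map. The overlap of two product laws is at least the product of the overlaps of their factors.

**Lemma 1.** *Suppose that we observe $P$ independent variables with laws $Q_{\tau_1},\dots,Q_{\tau_P}$, where $\tau_j\in\{+,-\}$. Let $\beta$ be the overlap of $Q_+$ and $Q_-$. If $0<\alpha\le1/4$ and $P\beta\ge3\alpha$, then every estimator of $(\tau_1,\dots,\tau_P)$ is wrong with probability greater than $\alpha$ for some sign vector.*

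*Proof.* Under the uniform prior, the largest probability of success is
$$\Big\{\frac12\int\max(dQ_+,dQ_-)\Big\}^P=(1-\beta/2)^P\le e^{-3\alpha/2}<1-\alpha.\qquad∎$$

We also need the following inequality for absolutely summable sequences:
$$\Big|\varphi_1\Big(\sum_ky_k\Big)-\sum_k\varphi_1(y_k)\Big|\le2\sum_{k<l}|\varphi_1(y_k)\varphi_1(y_l)|.\tag{S.2}$$
Consider first two terms with $|y_1|\ge|y_2|$. The left side vanishes if $|y_1|\le1/2$. Otherwise $\varphi_1(y_1+y_2)-\varphi_1(y_1)$ lies between $0$ and $2\varphi_1(y_2)$, so the left side is at most $|\varphi_1(y_2)|\le2|\varphi_1(y_1)\varphi_1(y_2)|$. The general case follows by induction, the subadditivity of $|\varphi_1|$, and continuity.

*Step 1: construction.* Fix $\eta,z\in(0,1)$, and put $s=\sqrt{1-z^2}$. Let $w$ be a fixed positive multiple of $\ell$, to be chosen in Step 4. For $\tau=\pm1$, let the $e_i$ be i.i.d. with
$$\mathbb P(e_i=\pm1)=\frac w2(1\pm\tau s),\qquad\mathbb P(e_i=0)=1-w.$$
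Let the $\xi_i$ be i.i.d. standard normal and independent of the $e_i$. For a small fixed $v>0$, define
$$G=vw^{-1/r},\qquad H=(1-\eta)\sigma(wL)^{-1/q},$$
$$Z_i=\rho Z_{i-1}+v\xi_i+Ge_i,\qquad X_i=\varphi_H(Z_i),$$
where $Z_i$ is the stationary solution. The innovation has $L^r$ norm at most $C_rv$, so $\delta_{i,r}\le C_r'v\rho^i$. We take $v$ small enough that (1.2) holds and that the Gaussian part $V=v\sum_{k\ge0}\rho^k\xi_{-k}$ satisfies $\|V\|_2\le\eta\sigma/2$.

*Step 2: moments.* Put $f_k=\min(1,\rho^kG/H)$ and $F=\sum_{k\ge0}f_k$. Since $\log(G/H)\sim(1/r-1/q)\log(1/\ell)$,
$$F=\frac{\log(G/H)}{\log(1/\rho)}+O(1)\sim L.$$
Also $wF\to0$ and $H\to\infty$. Apply (S.2) to the terms $V/H$ and $\rho^kGe_{-k}/H$, and take expectations. For $\mu_\tau=\mathbb EX_0$, this gives
$$|\mu_\tau/H-\tau swF|\le(wF)^2+2wF\,\mathbb E|V|/H=o(wF).$$
By symmetry $\mu_-=-\mu_+$, and therefore
$$\mu_+=-\mu_-\sim(1-\eta)s\sigma(wL)^\gamma.\tag{S.3}$$
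Moreover, $|X_0|\le|V|+H\min(1,\sum_kf_k|e_{-k}|)$. Hence
$$\|X_0-\mu_\tau\|_q\le\eta\sigma/2+H(wF)^{1/q}+|\mu_\tau|=(1-\eta/2+o(1))\sigma.$$
For large $n$, any $p$ independent coordinates of this form, with arbitrary signs, thus define a member of $\mathcal P$. An estimator with error less than $\mu_+$ recovers all the signs. Let $\beta$ be the overlap of the two laws of $(X_1,\dots,X_n)$. By Lemma 1, $R_n\ge\mu_+$ whenever $p\beta\ge3\alpha$.

*Step 3: removing the distant past.* Choose $k_0=O(\log(1/\ell))$ with $G\rho^{k_0}/(1-\rho)\le\ell$. The sample is a function, not depending on $\tau$, of three independent objects:
$$(e_i)_{-k_0<i\le n},\qquad(\xi_i)_{1\le i\le n},\qquad V+G\sum_{k\ge k_0}\rho^ke_{-k}.$$
The law of the second does not depend on $\tau$. The third is a fixed nondegenerate Gaussian variable plus an independent term bounded by $\ell$, so its two laws have overlap $1-o(1)$. Thus $\beta\ge(1-o(1))\beta_0$, where $\beta_0$ is the overlap for $N=n+k_0\sim n$ independent copies of $e_0$.

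*Step 4: the overlap.* First take $w=\ell/20$. Since $\beta_0\ge(1-w)^N$ and $t\ge\log4$, we have $\beta\ge e^{-t/10}$ for large $n$. Then $p\beta\ge4^{0.9}\alpha>3\alpha$, and (S.3) proves the first assertion.

For the sharp constant we use the Hellinger affinity, as in Donoho and Liu (1991). Let $t\to\infty$ and $w=(1-\eta)\ell/(1-z)$. The two laws of $e_0$ have affinity $1-w(1-z)$. Let $Q$ be their normalized geometric mean. It is symmetric, and $Q(e_0\ne0)\le w$. The log likelihood ratio is $S=\log\{(1+s)/(1-s)\}\sum_ie_i$, so $\mathbb E_Q|S|\le C\sqrt{Nw}$. By Jensen's inequality,
$$\beta_0=\{1-w(1-z)\}^N\,\mathbb E_Qe^{-|S|/2}\ge\exp\{-(1-\eta+o(1))t\}.$$
It follows that $p\beta/\alpha\to\infty$. By (S.3),
$$\liminf\frac{R_n}{\sigma(L\ell)^\gamma}\ge(1-\eta)^{1+\gamma}(1+z)^{1/2}(1-z)^{1/q-1/2}.$$
Let $\eta\downarrow0$. Take $z=q-1$ if $q<2$, and let $z\uparrow1$ if $q=2$. The right side tends to $K_q$. ∎

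### S3. Proof of Theorem 3

*The scores.* For $\varphi_1$ and $|x|\le1$, inequality (3.2) with $a=1$ follows from $e^x\le1+x+x^2$. Its right side is at least 3 for $x>1$ and at least 1 for $x<-1$, which covers the other cases.

For $\psi_q$, the substitution $z=(1+y^2)^{-1/2}$ gives
$$\frac{\sqrt{1+y^2}-1}{y^q}=z^{q-1}(1-z)^{1-q/2}(1+z)^{-q/2}.$$
The logarithmic derivative in $z$ is $(q-1-z)/\{z(1-z^2)\}$, so the supremum is $a_q$. Hence
$$1-y+a_qy^q\ge\sqrt{1+y^2}-y>0\qquad(y\ge0).$$
The left side is continuously differentiable and tends to infinity, so $\psi_q$ is bounded and Lipschitz. It is odd and nondecreasing by definition. For $x\ge0$,
$$e^{\psi_q(-x)}\le1-x+a_qx^q,\qquad e^{\psi_q(x)}\le\sqrt{1+x^2}+x\le1+x+a_qx^q.$$
This is (3.2). Substitution gives $q(q-1)^{-\gamma}a_q^{1/q}=K_q$.

*Verification of (2.1).* For a square-integrable causal process $Y$, the increments $Y_0^{(i+1)}-Y_0^{(i)}$ are orthogonal. Each is a conditional expectation of the change in $Y_0$ caused by replacing $\varepsilon_{-i}$. Therefore
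$$\mathbb E\big(Y_0-Y_0^{(k)}\big)^2\le\sum_{i\ge k}\mathbb E\big(Y_i-Y_{i,\{0\}}\big)^2.\tag{S.4}$$
Take $Y_i=\psi\{(\mathbf x_{ij}-\mu_j-d)/\kappa\}$ and $B=\sup|\psi|$. Since $r\le2$, we have $|\psi(x)-\psi(y)|^2\le C|x-y|^r$. By (1.2) and (S.4),
$$\mathbb E\big(Y_0-Y_0^{(k)}\big)^2\le C\kappa^{-r}\rho^{rk}.\tag{S.5}$$
Fix $\eta\in(0,1)$. Put $b=\eta r\log(1/\rho)$ and $t'=t+\log6$. Condition (2.1) holds with $t'$ as soon as
$$C\kappa^{-r}\rho^{(1-\eta)rm}\le B^2t'/n.$$
Since $\log\kappa\sim q^{-1}\log(1/\ell)$, the least such $m$ satisfies $m\sim L/(1-\eta)$.

*The deviation bound.* For $d>0$, (3.2) gives
$$\log\mathbb Ee^{Y_0}\le-d/\kappa+a(\sigma+d)^q/\kappa^q.$$
If $\hat\mu_j^\psi>\mu_j+d$, then $\sum_iY_i\ge0$. By Theorem 1, this has probability at most $3e^{-t'}=\alpha/(2p)$, provided that
$$d>a(\sigma+d)^q\kappa^{1-q}+\kappa(m+C_bB)t'/n.\tag{S.6}$$
The choice (3.3) gives
$$a\sigma^q\kappa^{1-q}+\kappa L\ell=q(q-1)^{-\gamma}a^{1/q}\sigma(L\ell)^\gamma=:d_0,$$
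and $d_0\to0$. Since $t'\le3t$, (S.6) holds for large $n$ when $d$ is a sufficiently large fixed multiple of $d_0$. If $t\to\infty$, then $t'\sim t$, and any fixed multiple greater than $1/(1-\eta)$ suffices. The lower tail is treated in the same way, because $\psi$ is odd. A union bound over $j$, followed by $\eta\downarrow0$, completes the proof. ∎

### S4. Proof of Theorem 4

The following *plateau process* is used here and in Section S6. Let the $e_i$ be i.i.d. with values in $\{0,\dots,m\}$ and $\mathbb P(e_i\ne0)\le2w$. Put
$$U_i=H\,\mathbf 1\{e_{i-k}>k\text{ for some }k\ge0\}.$$
An innovation equal to $l$ produces a run of length $l$ at height $H$. We have $\mathbb P(U_0\ne0)\le2mw$ and $\delta_{i,r}\le H(4w)^{1/r}\mathbf 1\{i<m\}$.

Fix $\bar q>r$, and let $L_{\bar q}$ denote $L$ with $\bar q$ in place of $q$. If $w\le\ell$, $1\le m\le L_{\bar q}/2$ and $H\le C(mw)^{-1/\bar q}$, then
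$$\sup_{k\ge0}\rho^{-k}\sum_{i\ge k}\delta_{i,r}\le C\rho^{-m}\ell^{1/r-1/\bar q}\le C\ell^{(1/r-1/\bar q)/2}\to0.\tag{S.7}$$

We compare two explanations of a two-valued sample. Devroye et al. (2016) used this device to rule out estimators that are sub-Gaussian at all confidence levels. Set
$$k_0=\lceil4^{1/\gamma}At\rceil,\qquad m=\min(\lfloor L/2\rfloor,k_0),\qquad J=\lceil2k_0/m\rceil,$$
$$u=\frac t{2J},\qquad w=\frac{Je^{-u}}n,\qquad H=\frac\sigma2(2mw)^{-1/q}.$$
Then $k_0\to\infty$, $k_0=o(n)$ and $mJ\le3k_0$. Moreover,
$$u\ge\frac{tm}{6k_0}\ge c\min(t,L/A)\to\infty,$$
so $w\le\ell$ for large $n$.

*The independent explanation.* Let the $X_i$ be i.i.d., equal to $H$ with probability $k_0/n$ and to zero otherwise. The error allowed in (3.4) is at most
$$2H(k_0/n)^{1/q}(A\ell)^\gamma\le Hk_0/(2n).$$
The number of nonzero observations lies in $[1,2k_0]$ with probability tending to one. By (3.4) and the symmetry of $T_n$, there is thus a $k\in[1,2k_0]$ such that $T_n\ge Hk_0/(2n)$ on every sample with $k$ entries equal to $H$ and the others zero.

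*The dependent explanation.* Write $k=(j-1)m+m'$ with $1\le m'\le m$ and $1\le j\le J$. Take the plateau process in which $e_i$ puts mass $w$ at $m$, mass $w$ at $m'$, and the remaining mass at zero. Then $\|U_0-\mathbb EU_0\|_q\le2H(2mw)^{1/q}=\sigma$, and (1.2) holds for large $n$ by (S.7).

There are $\binom{n-k+j}{j}\ge\{n/(2j)\}^j$ ways to place disjoint runs of lengths $m,\dots,m,m'$, in that order, inside $\{1,\dots,n\}$. Each placement specifies a different value of $(e_{2-m},\dots,e_n)$, whose probability is at least $w^j(1-2w)^{n+m}$. For large $n$, the sample therefore has exactly $k$ nonzero entries with probability at least
$$\Big(\frac{nw}{2j}\Big)^je^{-3nw}\ge e^{-J(u+4)}\ge e^{-2t/3}.$$
Also $\mathbb EU_0\le2mwH\le6e^{-u}Hk_0/n$. On this event,
$$T_n-\mathbb EU_0\ge\frac{Hk_0}{4n}\ge c\sigma(k_0/n)^\gamma e^{u/q},$$
which is at least the right side of (3.5). Take $p$ independent copies of $U$ as the coordinates. The event occurs in at least one of them with probability at least $1-\exp(-pe^{-2t/3})=1-\exp(-\alpha e^{t/3})$. ∎

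### S5. Proof of Proposition 1

Fix a coordinate $X_i$ with mean $\mu$. Let $n_0=\lfloor n/N\rfloor\asymp1/\ell$, and let $\bar X_l$ be the mean of block $l$. We first show that
$$\mathbb P(|\bar X_1-\mu|>d)\le1/8\qquad\text{for }d=C\sigma(L\ell)^\gamma.\tag{S.8}$$
Take $\kappa=\sigma(L\ell)^{-1/q}$. Apply Theorem 1 to $\pm\varphi_1\{(X_i-\mu)/\kappa\}$, with $n_0$ in place of $n$ and 5 in place of $t$. By (S.5), one may take $m=O(L)$. By (3.2), the logarithmic exponential moment is at most $L\ell$. Thus the block mean of $\varphi_\kappa(X_i-\mu)$ is $O(\kappa L\ell)$ outside an event of probability $6e^{-5}<1/16$. The part removed by clipping has expected absolute value at most $\sigma^q\kappa^{1-q}=\kappa L\ell$. Markov's inequality now gives (S.8).

Put $Y_l=\min\{1,(|\bar X_l-\mu|/d-1)_+\}$. This is a stationary causal function of the i.i.d. blocks of innovations. Replacing the innovation $i\ge n_0$ steps before the end of a block changes its mean by a variable whose $r$th absolute moment is at most $\sum_{k>i-n_0}\delta_{k,r}^r\le C\rho^{r(i-n_0)}$. Let $Y_0^{(k)}$ condition on the last $k$ blocks. By (S.4), applied to the original innovations,
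$$\mathbb E\big(Y_0-Y_0^{(k)}\big)^2\le Cd^{-r}\rho^{r(k-1)n_0}.$$
Here $d^{-r}$ grows at most polynomially in $n_0$. With $t'=t+\log3\le2t$, the bound is at most $(t'/N)e^{-k}$ for all $k\ge2$, once $n$ is large.

Apply Theorem 1 with $B=b=1$ and $m=2$, and write $C_1$ for the corresponding absolute constant. With probability at least $1-\alpha/p$,
$$\frac1N\sum_{l=1}^NY_l\le\frac{e-1}8+\frac{2(2+C_1)}{C_0}.$$
For $C_0=8(2+C_1)$, this is less than $1/2$. Fewer than half of the block means then differ from $\mu$ by $2d$ or more, so their median is within $2d$ of $\mu$. A union bound proves the first claim.

For i.i.d. data, the inequality of von Bahr and Esseen (1965) gives $\mathbb E|\bar X_1-\mu|^q\le2n_0^{1-q}\mathbb E|X_0-\mu|^q$. Thus (S.8) holds with $d=C\|X_0-\mu\|_q\ell^\gamma$. The $Y_l$ are independent, and the same argument applies. ∎

### S6. Proof of Theorem 5

*Upper bounds.* Define $\bar r$ by $1/\bar r=1/r+1/(2q)$. Then $\bar r<\min(r,q)$. By Hölder's inequality, the product $\mathbf x_{ij}\mathbf x_{ik}$ has dependence measure of order $\bar r$ at most $C\omega(\delta_{i,r,j}+\delta_{i,r,k})$, and its centred $L^q$ norm is at most $2\omega^2$. The vector of all coordinates and products therefore satisfies Assumption 2 with $\bar r$ in place of $r$.

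Apply Theorem 3 to this vector with the Huber score, noting that $t\le\log\{(p+p^2)/\alpha\}\le2t$. Let $\hat\mu_j$ and $\hat\mu_{jk}$ be the resulting estimates, and put $\hat\sigma_{jk}=\hat\mu_{jk}-\hat\mu_j\hat\mu_k$. Since $|\mu_j|\le\omega$, with probability at least $1-\alpha$,
$$|\hat\Sigma-\Sigma|_\infty\le u:=C\Delta.$$
This is the upper bound in (i). We work on this event.

Set the entries with $|\hat\sigma_{jk}|\le2u$ to zero. The error in entry $(j,k)$ is then at most $\min(|\sigma_{jk}|,3u)$. On $\mathcal U$, all absolute row and column sums of the error are at most $s_0(3u)^{1-\nu}$, and so is its spectral norm.

On $\mathcal V$, let $\tilde\Omega$ minimize the $\ell_1$-norm of each column subject to $|\hat\Sigma\tilde\Omega-I|_\infty\le Mu$. The matrix $\Omega$ is feasible, so $\|\tilde\Omega\|_{\ell_1}\le M$. Consequently,
$$|\tilde\Omega-\Omega|_\infty\le M|\Sigma\tilde\Omega-I|_\infty\le2M^2u.$$
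Thresholding $\tilde\Omega$ at $4M^2u$ gives spectral error at most $s_0(6M^2u)^{1-\nu}$.

*Lower bounds.* Take the plateau process with $e_i\in\{0,m\}$ and
$$\mathbb P(e_i=m)=w=\ell/20,\qquad m=\lfloor L_{2q}/2\rfloor,\qquad H=c_1(mw)^{-1/(2q)}.$$
Its variance satisfies $v\sim c_1^2(mw)^{1-1/q}$. For a small fixed $c_1\le1$, we have $c\Delta\le v\le\Delta$ and $\|U_0\|_{2q}\le1$.

Let $k=1$ in (i), and let $k=\lfloor s_0\Delta^{-\nu}/2\rfloor$ in (ii). Form $P=\lfloor p/k\rfloor\ge\sqrt p$ disjoint groups of $k$ coordinates. Start with independent Rademacher variables at all times and coordinates. For each group with sign $+$, add one copy of $U_i$ to all its coordinates, using independent copies for different groups. Leave the groups with sign $-$ unchanged.

Each coordinate has $L^{2q}$ norm at most 2, so $\delta_{0,r,j}\le4$. By (S.7), the process belongs to $\mathcal Q$ for large $n$. In a group with sign $+$, the covariance and precision matrices are
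$$I_k+v\mathbf 1\mathbf 1^\top\qquad\text{and}\qquad I_k-\frac v{1+kv}\mathbf 1\mathbf 1^\top.$$
In (ii), the sum of the $\nu$th powers of the absolute entries in a row of either matrix is at most $2+kv^\nu\le s_0$. Also $kv\le1/2$ and $\|\Omega\|_{\ell_1}\le2$. Thus the process belongs to both $\mathcal U$ and $\mathcal V$.

In (i), distinct sign vectors give covariance matrices at distance $v\asymp\Delta$ in $|\cdot|_\infty$. In (ii), they give covariance and precision matrices at spectral distances $kv$ and $kv/(1+kv)$, both of order $s_0\Delta^{1-\nu}$. An estimator with error below half the relevant distance recovers all the signs.

The two laws of a group have overlap $\beta\ge(1-w)^{n+m}\ge e^{-t/10}$, because the samples agree when no run occurs. Hence
$$P\beta/\alpha\ge\alpha^{-1/2}e^{2t/5}\ge2\cdot4^{2/5}>3.$$
Lemma 1 completes the proof. ∎
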